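# A Sharp Converse for Kullback-Leibler Aggregation via Entropy Production

Claude

*Autonomous unpublished manuscript*

**Abstract**—Geiger, Petrov, Kubin, and Koeppl bound the Kullback-Leibler error $E$ of aggregating a stationary, regular Markov chain to $M$ states by the cost $L$ of a lifted chain. This bound can be positive when the error vanishes. We determine how loose it can be. If $\sigma$ is the entropy production rate of the chain, then, in nats,
$$E\le L\le \sigma+\sqrt{2(M-1)E}.$$
For every $M\ge2$, neither term on the right can be reduced by a constant factor. The inequality follows from a stronger, nonlinear one, which an explicit family of chains meets with equality. As a consequence, a partition minimizing $L$ has error at most $\sigma+\sqrt{2(M-1)E^\ast}$, where $E^\ast$ is the optimal error. For every $M\ge3$, both constants in this guarantee are optimal as well. The information bottleneck relaxation has no such guarantee: for some reversible chains with $E^\ast=0$, all its minimizers have error arbitrarily close to $\log M$.

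## I. Introduction

Large Markov models are often simplified by grouping their states into classes. The sequence of classes, called the *projection*, is usually not Markov, and it is replaced by its best Markov approximation. Geiger, Petrov, Kubin, and Koeppl [1] measure the resulting *aggregation error* by a Kullback-Leibler divergence rate (KLDR) and ask for the partition into $M$ classes that minimizes it.

This error involves the entropy rate of a hidden Markov process, so [1] replaces it by an upper bound. Following Deng et al. [2], the aggregated chain is lifted back to the original alphabet and compared there with the original chain. The $\mathbf P$-lifting of [1] gives a bound that vanishes exactly when the chain is lumpable. A further relaxation leads to the information bottleneck (IB) method.

To justify minimizing an upper bound, one needs a converse, which says that partitions with small error also have a small bound. No converse holds without further information about the chain, since weakly lumpable chains can have zero error and a positive bound [1, Example 4]. We show that one number, the entropy production rate, supplies the missing information. We also construct chains showing that the resulting guarantees cannot be improved.

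### A. Contributions and Related Work

For stationary, regular chains on a finite alphabet, we obtain the following results.

1. The $\mathbf P$-lifting bound is at most the entropy production rate plus an explicit function of the aggregation error and of $M$ (Theorem 1).
2. This converse holds with equality for a family of chains. Both constants in its square-root form are optimal for every $M\ge2$ (Theorem 2).
3. The partition selected by $\mathbf P$-lifting satisfies a performance guarantee whose constants are optimal for every $M\ge3$ (Theorem 3). For reversible chains, the guarantee is the square root of the optimal error, times $\sqrt{2(M-1)}$.
4. The IB relaxation can incur almost the largest possible error on a reversible, lumpable chain (Proposition 2).

The closest earlier result is due to Burke and Rosenblatt [3]; see also [4, Sec. 6.4]. It states that if a projection of a stationary reversible chain is Markov, then the chain is lumpable. This is the case $\sigma=E=0$ of our converse. We borrow from their argument the idea of examining three-letter words whose first and last letters agree.

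Work following [1] has extended the upper bound to higher-order models [5] and to stochastic aggregations [6], and has related it to approximate bisimulation [6]. The chains for which it vanishes are characterized in [7], and [8] is a survey. The same quantity measures informational closure in [9], where closure and Markovity are compared qualitatively. We are not aware of an earlier quantitative converse for $\mathbf P$-lifting, or of a guarantee comparing its minimizer with the optimal partition. That IB can miss a lumpable partition was observed in [1, Example 3].

In stochastic thermodynamics, entropy production has been bounded from below by statistics of the observed process [10], [11] and by the learning rate of a bipartite system [12]. Our inequalities give a lower bound of a different kind, which can be positive even if the observed process is i.i.d.

### B. Outline of the Paper

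Sections II and III introduce the notation and the problem. Section IV presents the converse, and Section V constructs the extremal chains. Section VI treats the search for a partition, and Section VII contains two examples. The longer proofs are in the appendices.

## II. Notation, Preliminaries, and Setup

### A. Information-Theoretic Quantities

Logarithms are natural. We use entropy $H$, entropy rate $\bar H$, mutual information $I$, and Kullback-Leibler divergence $D$ as in [13], and we write $\bar D$ for the KLDR. Let
$$d(t\|p):=t\log\frac tp+(1-t)\log\frac{1-t}{1-p},\qquad \Delta(t\|p):=t\log\frac tp-t+p .$$
The divergence between two probability mass functions (PMFs) is the sum of $\Delta$ over their entries. The function $\Delta$ is nonnegative, convex, and homogeneous of degree one. Moreover,
$$\Delta(t\|p)\le\frac{(t-p)^2}{p},\qquad \Delta(1+v\|1)\le \frac{v^2}{2}\quad(v\ge0).\tag{1}$$

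### B. Markov Chains and Their Projections

**Assumption 1.** The Markov chain $\mathbf X=(X_n)_{n\in\mathbb Z}$ is stationary and regular, i.e., irreducible and aperiodic. It has finite alphabet $\mathcal X$, transition matrix $\mathbf P$, and invariant distribution $\mu$. The partition function $g:\mathcal X\to\mathcal Y=\{1,\dots,M\}$ is surjective, and $M\ge2$. The projection $\mathbf Y$ is given by $Y_n:=g(X_n)$.

Let $\nu$ be the PMF of $Y_0$, and put
$$Q_{kl}:=\Pr(Y_1=l\mid Y_0=k),\qquad Q^\ast_{kl}:=\Pr(Y_{-1}=l\mid Y_0=k),$$
$$b_x(l):=\Pr(Y_1=l\mid X_0=x),\qquad a_x(l):=\Pr(Y_{-1}=l\mid X_0=x).$$
The chain is *lumpable* w.r.t. $g$ if $b_x$ depends only on $g(x)$. Equivalently, $\mathbf P$ preserves the space of functions that are constant on the classes of $g$.

### C. Entropy Production

**Definition 1 (Entropy production).** The *entropy production rate* $\sigma$ and its partition-dependent counterpart $\sigma_g$ are
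$$\sigma:=\sum_{x,x'}\mu_xP_{xx'}\log\frac{\mu_xP_{xx'}}{\mu_{x'}P_{x'x}},\qquad \sigma_g:=\sum_x\mu_xD(b_x\|a_x).$$

The rate $\sigma$ is the KLDR between $\mathbf X$ and its time reversal, and it vanishes iff $\mathbf X$ is reversible. It equals the mean divergence between the laws of $X_1$ and $X_{-1}$ given $X_0$. By data processing,
$$0\le\sigma_g\le\sigma\le\infty\quad\text{for every }g.$$

## III. Problem Statement

The best Markov approximation $\mathbf Y'$ of $\mathbf Y$ has transition matrix $\mathbf Q$ [1, Lem. 3]. The *aggregation error* is
$$E_g:=\bar D(\mathbf Y\|\mathbf Y')=H(Y_1|Y_0)-\bar H(\mathbf Y)\le\log M .$$
It vanishes iff $\mathbf Y$ is Markov. Since $H(Y_{n+1}|Y_1^n)$ decreases to $\bar H(\mathbf Y)$,
$$E_g\ge I(Y_{n+1};Y_1^{n-1}\mid Y_n),\qquad n\ge2,\tag{2}$$
with equality at $n=2$ if $\mathbf Y$ is second-order Markov.

The KLDR between $\mathbf X$ and the $\mathbf P$-lifting of $\mathbf Y'$ equals [1, Sec. V]
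$$L_g:=I(X_0;Y_1\mid Y_0)=\sum_{x,l}\mu_x\,\Delta\big(b_x(l)\,\|\,Q_{g(x)l}\big).\tag{3}$$
We need only this formula and the inequality $E_g\le L_g$ [1, Thm. 1].

The *$M$-partition problem* asks for a partition attaining $E^\ast:=\min_gE_g$, where $g$ ranges over the surjections onto $\mathcal Y$. The two substitutes proposed in [1] are
$$g^\bullet\in\operatorname*{argmin}_g L_g,\qquad g^{IB}\in\operatorname*{argmin}_g I(X_0;X_1\mid Y_0).$$
We ask how large $L_g$ can be for a given $E_g$, and how large the errors of $g^\bullet$ and $g^{IB}$ can be for a given $E^\ast$.

## IV. A Converse for $\mathbf P$-Lifting

For $m>1$ and $0\le\ell\le\log m$, define
$$G_m(\ell):=d\Big(\frac{e^\ell}{m}\,\Big\|\,\frac1m\Big).$$
Let $\bar M:=\sum_k\nu_k\,\mathrm{card}\{l:Q_{kl}>0\}$ be the mean out-degree of the aggregated chain. Then $\bar M\le M$ and $L_g\le H(Y_1|Y_0)\le\log\bar M$. In Appendix A we prove

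**Theorem 1 (Converse).** *Let $\mathbf X$ and $g$ satisfy Assumption 1. For $m=M$, and more generally for every real $m>1$ with $m\ge\bar M$,*
$$E_g\ \ge\ I(Y_{-1};Y_1\mid Y_0)\ \ge\ G_m\big(\max\{L_g-\sigma_g,0\}\big).\tag{4}$$
*Consequently,*
$$E_g\ \le\ L_g\ \le\ \sigma_g+\sqrt{2(m-1)E_g}\ \le\ \sigma+\sqrt{2(m-1)E_g}.\tag{5}$$

The mechanism is as follows. If $L_g$ is large, then the hidden state favors certain classes as successors. If $\sigma_g$ is small, it favors the same classes as predecessors. The projection then steps back to its previous class more often than $\mathbf Y'$ does, and this contributes to $E_g$.

**Remark 1.** Theorem 1 also covers the stochastic aggregations of [6], in which $Y_n$ is the output of a memoryless channel with input $X_n$. Apply it to the chain $(X_n,Y_n)$, restricted to the pairs of positive probability. This chain has the same entropy production as $\mathbf X$, and (3) becomes the cost $H(Y_1|Y_0)-H(Y_1|X_0)$ used in [6].

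If $E_g=0$, then (5) gives $L_g\le\sigma$. In this case, the entropy production visible in the projection can even be subtracted.

**Proposition 1 (Markov projections).** *Under Assumption 1, let $E_g=0$ and $\sigma<\infty$. Let $\sigma_Y$ be the entropy production rate of $\mathbf Y$, and let $L_g^\ast:=I(X_0;Y_{-1}|Y_0)$ be the $\mathbf P$-lifting bound of the reversed chain. Then*
$$L_g+L_g^\ast\le\sigma-\sigma_Y .$$

*Proof.* Since $\sigma<\infty$, the pairs $(X_0,X_1)$ and $(X_1,X_0)$ have the same support. For $(x,x')$ in this support, with $k=g(x)$ and $l=g(x')$, put
$$f(x,x'):=\frac{b_x(l)\,a_{x'}(k)}{Q_{kl}Q_{lk}}=\frac{b_x(l)}{Q_{kl}}\cdot\frac{a_{x'}(k)}{Q^\ast_{lk}}\cdot\frac{\nu_kQ_{kl}}{\nu_lQ_{lk}} .$$
Then $\mathbb E\log f(X_0,X_1)=L_g+L_g^\ast+\sigma_Y$. The Markov property of $\mathbf X$, followed by that of $\mathbf Y$, gives
$$\mathbb Ef(X_1,X_0)=\sum_{k,l:\,Q_{kl}>0}\frac{\Pr\big(Y_{-1}^{2}=(k,l,k,l)\big)}{Q_{kl}Q_{lk}}=\sum_{k,l}\nu_kQ_{kl}=1.$$
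The claim follows from the Donsker-Varadhan inequality $\sigma\ge\mathbb E\log f(X_0,X_1)-\log\mathbb Ef(X_1,X_0)$. ∎

## V. Refreshing Chains: Sharpness of the Converse

We construct chains with prescribed laws $a_x$ and $b_x$ whose projections remember only two steps.

**Definition 2 (Refreshing chain).** Let $\mathbf Q$ be a positive, symmetric, stochastic $M\times M$ matrix. For each $k$, let $\pi_k$ be a positive PMF on the class $g^{-1}(k)$. For each state $x$, let $a_x$ and $b_x$ be PMFs on $\mathcal Y$ with equal supports, such that
$$\sum_{x\in g^{-1}(k)}\pi_k(x)a_x(l)=\sum_{x\in g^{-1}(k)}\pi_k(x)b_x(l)=Q_{kl}.$$
The *refreshing chain* has the transition probabilities
$$P_{xx'}:=b_x(l)\,\frac{\pi_l(x')\,a_{x'}(k)}{Q_{lk}},\qquad k=g(x),\ l=g(x').\tag{6}$$

**Lemma 1.** *The distribution $\mu_x=\pi_{g(x)}(x)/M$ is invariant for (6). Under it, $a_x$, $b_x$, and $\mathbf Q$ have the meaning given in Section II, and*
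$$E_g=I(Y_{-1};Y_1\mid Y_0),\qquad \sigma=\sum_x\mu_x\big[D(b_x\|a_x)+D(a_x\|b_x)\big].$$

*Proof.* Summing (6) over $x'\in g^{-1}(l)$ gives $b_x(l)$. Summing $\mu_xP_{xx'}$ over $x\in g^{-1}(k)$ gives $\mu_{x'}a_{x'}(k)$. This proves the first claims.

Given $Y_0$ and all states before time $0$, the law of $X_0$ depends only on $(Y_{-1},Y_0)$. Hence $\mathbf Y$ is second-order Markov, which gives $E_g$. The formula for $\sigma$ follows from
$$\frac{\mu_xP_{xx'}}{\mu_{x'}P_{x'x}}=\frac{b_x(l)}{a_x(l)}\cdot\frac{a_{x'}(k)}{b_{x'}(k)}.\qquad∎$$

Using these chains, we prove in Appendix B

**Theorem 2 (Sharpness).** *Each of the following is realized by chains and partitions satisfying Assumption 1.*

1. *(equality) For all integers $2\le r\le M$ and all $0\le s<\log r$, there is an example with*
$$\sigma_g=s,\qquad L_g=s+\log(M/r),\qquad E_g=G_M(L_g-\sigma_g).$$
*For $s=0$, the chain is reversible.*
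2. *(full trade-off for large $M$) For all $s,\ell\ge0$, there is a sequence of such examples with $M\to\infty$, $\sigma_g=s$, $\sigma\to s$, and $L_g\to s+\ell$.*
3. *(optimal constants) For every $M\ge2$ and $0<\varepsilon<1$, there is a reversible example with*
$$L_g\ge(1-\varepsilon)\sqrt{2(M-1)E_g}>0,$$
*and there is an example with $E_g=0$ and $L_g\ge(1-\varepsilon)\sigma>0$.*

## VI. Consequences for the $M$-Partition Problem

### A. Sub-Optimality of $\mathbf P$-Lifting

A loose bound could still have a good minimizer, so Theorem 2 does not settle the quality of $g^\bullet$. The next theorem shows that the full loss in (5) can carry over to the selected partition.

**Theorem 3 (Error of the selected partition).** *Consider stationary, regular chains on finite alphabets.*

1. *(guarantee) For every $M\ge2$, every minimizer $g^\bullet$ of $L_g$ satisfies*
$$E_{g^\bullet}\le\sigma+\sqrt{2(M-1)E^\ast}.$$
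2. *(the second term is optimal) For every $M\ge3$ and $0<\varepsilon<1$, there is a reversible chain with $0<E^\ast<\varepsilon$ for which every minimizer satisfies*
$$E_{g^\bullet}\ge(1-\varepsilon)\sqrt{2(M-1)E^\ast}.$$
3. *(the first term is optimal) For every $M\ge3$ and $0<\varepsilon<1$, there is a chain with $E^\ast=0$ for which every minimizer satisfies $E_{g^\bullet}\ge(1-\varepsilon)\sigma>0$.*

The proof is in Appendix C. The chains in parts 2 and 3 have two competing partitions. For the first, the bound is nearly as loose as (5) allows. For the second, the bound is slightly smaller but almost equal to the error. The remaining partitions are made too costly to be selected.

### B. Sub-Optimality of IB

The guarantee does not survive the IB relaxation, even if the relaxed problem is solved exactly.

**Proposition 2.** *For every $M\ge2$ and $\varepsilon>0$, there is a regular, reversible chain on $M^2$ states that is lumpable w.r.t. a partition into $M$ equally probable classes, but for which every $g^{IB}$ has $E_{g^{IB}}\ge\log M-\varepsilon$.*

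*Proof.* Let $W$ be the channel on $\mathbb Z_M$ whose off-diagonal entries all equal a small $q>0$. On $\mathbb Z_M^2$, put
$$P_{(u,v),(u',v')}:=W(u'|v)\,W(v'|u).$$
This matrix is positive and symmetric, and the chain is lumpable w.r.t. $u+v$.

The IB problem amounts to maximizing $I(Y_0;X_1)=H(Y_0)-H(Y_0|X_1)$. Call two states neighbors if they differ in exactly one coordinate. Given $X_1=(v,u)$, the state $X_0$ equals $(u,v)$ with probability $1-O(q)$. It equals each neighbor of $(u,v)$ with probability $q+O(q^2)$, and each other state with probability $q^2$. Hence
$$H(Y_0|X_1)=\partial(g)\,q\log(1/q)+O(q),$$
where $\partial(g)$ is the average number of neighbors that a state has outside its class.

There are finitely many partitions. For small $q$, every maximizer therefore has classes of size $M$ and minimizes $\partial(g)$ among such partitions. Each state has $2(M-1)$ neighbors, so $\partial(g)\ge M-1$. Equality holds iff every class is a row or a column of $\mathbb Z_M^2$. Since rows meet columns, $g^{IB}$ is one of the two coordinates, up to relabeling.

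For either coordinate, $Y_0$ and $Y_1$ are independent and uniform, while $\bar H(\mathbf Y)\le H(Y_2|Y_0)\to0$ as $q\to0$. Thus $E_{g^{IB}}\to\log M$. ∎

## VII. Examples

### A. Example 1

The weakly lumpable chain in [1, Example 4], taken from [4], has
$$\mathbf P=\begin{bmatrix}1/4&1/4&1/2\\0&1/6&5/6\\7/8&1/8&0\end{bmatrix},\qquad \mu=\tfrac1{16}(7,3,6),$$
and the partition $\{\{1\},\{2,3\}\}$. Here $E_g=0$, while $L_g$ is $0.347$ bit. One finds $a_1=(1/4,3/4)$ and $a_2=a_3=(7/12,5/12)$, which are the rows of $\mathbf Q$. Hence $\sigma_g=L_g$, and Theorem 1 accounts exactly for the gap reported in [1].

### B. Example 2

Take $s=0$ and $r=\lceil\log^2M\rceil$ in part 1 of Theorem 2, and let $M\to\infty$. The chains are reversible, and
$$E_g=d(1/r\,\|\,1/M)\le\frac{\log M}{r}\to0,\qquad L_g=(1-o(1))\log M.$$
Thus no converse independent of $M$ exists, even for reversible chains.

## VIII. Conclusion

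The $\mathbf P$-lifting bound lies between $E_g$ and $\sigma+\sqrt{2(M-1)E_g}$, and neither constant can be improved. For $M\ge3$, the same constants describe the worst case for the partition that minimizes the bound. The IB relaxation has no comparable guarantee.

Two questions remain open. We have not determined the optimal constants in Theorem 3 for $M=2$. For fixed $M$, we have shown equality in (4) only when $L_g-\sigma_g=\log(M/r)$ for an integer $r$, and we do not know the exact boundary between these points.

## Appendix A: Proof of Theorem 1

The main step is a convexity property of the binary divergence in suitable coordinates.

**Lemma 2.** *On the convex set $\{(w,\rho,\lambda):0<\rho<w,\ \lambda<\log w\}$, define*
$$\Psi(w,\rho,\lambda):=\begin{cases}d(e^\lambda/w\,\|\,\rho/w),&\lambda>\log\rho,\\0,&\lambda\le\log\rho.\end{cases}$$
*Then $\Psi$ is jointly convex, nonincreasing in $\rho$, and nondecreasing in $\lambda$.*

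*Proof.* Put $t=e^\lambda/w$ and $p=\rho/w$. Suppose first that $t>p$, and let $\theta:=\log\frac{t(1-p)}{p(1-t)}>0$. Then
$$\frac{\partial d}{\partial t}=\theta,\qquad \frac{\partial d}{\partial p}=-\frac tp\,(1-e^{-\theta}),$$
which gives the monotonicity.

Now differentiate along a straight line in $(w,\rho,\lambda)$. Write $\alpha=w'/w$, $\beta=t'/t$, and $\xi=p'/p$. From $(\log t)''=\alpha^2$ and $(pw)''=0$, we get
$$t''=t(\alpha^2+\beta^2),\qquad p''=-2\alpha\xi p.$$
The Hessian form of $t\log(t/p)$ at $(t',p')$ equals $t(\beta-\xi)^2$. The Hessian form of the other summand of $d$ is nonnegative. Therefore
$$\frac{\Psi''}{t}\ \ge\ \theta(\alpha^2+\beta^2)+2\alpha\xi(1-e^{-\theta})+(\beta-\xi)^2\ \ge\ \frac{\xi^2}{\theta}\Big[\frac{\theta^2}{1+\theta}-(1-e^{-\theta})^2\Big],$$
where the second step minimizes over $\alpha$ and $\beta$. The bracket is nonnegative, because
$$1-e^{-\theta}=\frac{2\tanh(\theta/2)}{1+\tanh(\theta/2)}\le\frac{\theta}{1+\theta/2}\le\frac{\theta}{\sqrt{1+\theta}}.$$

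Since $d$ and its gradient vanish at $t=p$, the function $\Psi$ is continuously differentiable. Its zero set $\{\lambda\le\log\rho\}$ is convex and so meets each line in an interval. Along each line, $\Psi''\ge0$ thus holds except at no more than two points. Hence $\Psi$ is convex. ∎

To prove (4), we may assume $\sigma_g<L_g$. By continuity of $G_m$ in $m$, we may also assume $m>\bar M$. The first inequality in (4) is (2).

For $Q_{kl}>0$, let
$$t_{kl}:=\Pr(Y_{-1}=l\mid Y_0=k,Y_1=l)=\mathbb E\big[a_{X_0}(l)\mid Y_0=k,Y_1=l\big].$$
The equality holds because $Y_{-1}$ and $Y_1$ are independent given $X_0$. Since $\sigma_g<\infty$, we have $t_{kl}>0$ and hence $Q^\ast_{kl}>0$. By (3), Definition 1, and Jensen's inequality given $(Y_0,Y_1)$,
$$L_g-\sigma_g=\mathbb E\log\frac{a_{X_0}(Y_1)}{Q_{Y_0Y_1}}\le\mathbb E\log\frac{t_{Y_0Y_1}}{Q_{Y_0Y_1}}.\tag{7}$$
The identity on the left is the one behind the variational bound of Barber and Agakov [14].

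Put $\vartheta:=\bar M/m<1$. Given $(Y_0,Y_1)=(k,l)$, consider the test that accepts with probability $\vartheta$ if $Y_{-1}=l$ and never accepts otherwise. Data processing yields
$$I(Y_{-1};Y_1|Y_0)=\mathbb E\,D\big(p_{Y_{-1}|Y_0,Y_1}\,\|\,p_{Y_{-1}|Y_0}\big)\ge\mathbb E\,d\big(\vartheta t_{Y_0Y_1}\,\|\,\vartheta Q^\ast_{Y_0Y_1}\big).\tag{8}$$
Define the random variables
$$w:=\frac1{\vartheta Q_{Y_0Y_1}},\qquad \rho:=\frac{Q^\ast_{Y_0Y_1}}{Q_{Y_0Y_1}},\qquad \lambda:=\log\frac{t_{Y_0Y_1}}{Q_{Y_0Y_1}}.$$
They take values in the domain of $\Psi$. They satisfy $\mathbb Ew=m$, $\mathbb E\rho\le1$, and, by (7), $\mathbb E\lambda\ge L_g-\sigma_g$. By Lemma 2, the right side of (8) is at least
$$\mathbb E\Psi(w,\rho,\lambda)\ge\Psi(m,\mathbb E\rho,\mathbb E\lambda)\ge\Psi(m,1,L_g-\sigma_g)=G_m(L_g-\sigma_g).$$
This proves (4).

Finally, $G_m(0)=G_m'(0)=0$. With $t=e^\ell/m$, $p=1/m$, and $\theta$ as above,
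$$G_m''(\ell)=t\theta+\frac t{1-t}\ge\frac1{m-1}.$$
Hence $G_m(\ell)\ge\ell^2/(2(m-1))$, and (5) follows. ∎

## Appendix B: Proof of Theorem 2

*Parts 1 and 2.* Let class $k$ consist of the triples $x=(k,\mathcal A,u)$, where $\mathcal A\subseteq\mathcal Y$ has $r$ elements and $u\in\mathcal A$. Let $\pi_k$ be uniform, and let $a_x$ be uniform on $\mathcal A$. For $0\le\delta<1$, put
$$b_x:=(1-\delta)a_x+\delta\,\mathbf 1_{\{u\}}.$$
Definition 2 applies with $Q_{kl}=1/M$.

A transition from $(k,\mathcal A,u)$ to $(l,\mathcal A',u')$ is possible iff $l\in\mathcal A$ and $k\in\mathcal A'$. Since $r\ge2$, an intermediate state can be given a set containing both its preceding and its following class. Hence $\mathbf P^3$ is positive, and the chain is regular.

Given $Y_0$, both $Y_{-1}$ and $Y_1$ are uniform. They agree with probability $1/r$, and all pairs of distinct values are equally likely. Lemma 1 and (3) give
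$$E_g=d(1/r\,\|\,1/M),\qquad L_g=\log M-H(b_x),\qquad\sigma_g=\log r-H(b_x).$$
As $\delta$ runs through $[0,1)$, $\sigma_g$ takes every value in $[0,\log r)$. For $\delta=0$, Lemma 1 gives $\sigma=0$. This proves part 1.

For part 2, take $r=\lceil Me^{-\ell}\rceil$ with $M$ large, and choose $\delta$ so that $\sigma_g=s$. From $H(b_x)\le\log2+(1-\delta)\log r$, we get $\delta\le(s+\log2)/\log r\to0$. By Lemma 1,
$$\sigma-\sigma_g=D(a_x\|b_x)\le-\log(1-\delta)\to0.$$

*Part 3.* We give the construction in the generality needed in Appendix C. Fix numbers $c_{kl}=c_{lk}>0$ for $k\ne l$. Fix a random variable $\gamma$ of mean one, whose support $\Gamma\subset(0,\infty)$ is finite and has at least three points. Write
$$C_i:=\frac1M\sum_{k\ne l}c_{kl}^{\,i}\quad(i=1,2),\qquad h:=\mathbb E[\gamma\log\gamma],\qquad h^-:=-\mathbb E\log\gamma,\qquad v:=\operatorname{Var}\gamma.$$
Class $k$ consists of the pairs $x=(k,u)$ with $u\in\Gamma^M$. Under $\pi_k$, the coordinates of $u$ are independent copies of $\gamma$. For small $q>0$ and $l\ne k$, put
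$$b_x(l):=q\,c_{kl}u_l,\qquad Q_{kl}:=q\,c_{kl}.$$
The entries with $l=k$ are determined by normalization. We use two variants of the refreshing chain, both with positive transition matrices:

- (R) $a_x=b_x$;
- (I) $a_x(l)=Q_{kl}$.

Let $q\to0$. In (3), the terms with $l=k$ are $O(q^2)$ by (1). In both variants, therefore,
$$L_g=qC_1h+O(q^2).\tag{9}$$
In variant (I), $Y_{-1}$ is independent of $(X_0,Y_1)$ given $Y_0$. Lemma 1 and the same calculation give
$$E_g=0,\qquad\sigma=qC_1(h+h^-)+O(q^2).\tag{10}$$

Variant (R) is reversible. Given $Y_0=k$, the pair $(Y_{-1},Y_1)$ equals $(l,l')$ with probability
$$Q_{kl}Q_{kl'}+\operatorname{Cov}_{\pi_k}\big(b_x(l),b_x(l')\big).$$
The covariance is $q^2c_{kl}^2v$ if $l=l'\ne k$, and it is zero if $k,l,l'$ are distinct. In the remaining cases it is $O(q^2)$, while $Q_{kl}Q_{kl'}$ is at least of order $q$. By Lemma 1 and (1),
$$E_g\le\tfrac12q^2C_2v^2+O(q^3).\tag{11}$$

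It remains to choose $\gamma$.

- For (R), let $\gamma=0$ with probability $p$ and $\gamma=1/(1-p)$ otherwise. Then $h=-\log(1-p)$ and $v=p/(1-p)$. As $p\to0$, we have $h\to0$ and $h/v\to1$.
- For (I), let $\gamma=T$ with probability $T^{-2}$ and $\gamma=T/(T+1)$ otherwise. As $T\to\infty$, we have $h\sim(\log T)/T$ and $h^-\le1/T$. Hence $h\to0$ and $h/(h+h^-)\to1$.

A small perturbation of either law has three positive values and mean one, and it changes $h$ and the relevant ratio arbitrarily little. Taking $c_{kl}=1$, so that $C_1=C_2=M-1$, part 3 follows from (9)–(11). In variant (R), $E_g>0$ by Theorem 1. ∎

## Appendix C: Proof of Theorem 3

If $g^\ast$ attains $E^\ast$, then $E_{g^\bullet}\le L_{g^\bullet}\le L_{g^\ast}$. Part 1 thus follows from (5).

For parts 2 and 3, we enlarge variants (R) and (I), respectively. All parameters are fixed first, and then $q\to0$. The state space does not depend on $q$, so only finitely many partitions have to be compared.

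*Step 1: Parameters.* Fix a small $\delta>0$. Choose the $c_{kl}$, $k<l$, distinct and so close to one that $C_1\ge(1-\delta)\sqrt{(M-1)C_2}$. For distinct $k,k',l$, let $\bar c:=(c_{kl}+c_{k'l})/2$, and define
$$c_\ast:=\min_{k,k',l}\frac1M\big[\Delta(c_{kl}\|\bar c)+\Delta(c_{k'l}\|\bar c)\big]>0.$$
Choose $\gamma$ as in Appendix B with $C_1h<c_\ast$. Require $h/v\ge1-\delta$ in variant (R) and $h/(h+h^-)\ge1-\delta$ in variant (I).

*Step 2: A limiting chain with few lumpings.* The *main states* are the triples $(k,j,u)\in\mathcal Y\times\mathcal Y\times\Gamma^M$. Those with a given $k$ form *block $k$*. Let $\omega$ be the law of $(j,u)$ under which $j$ is uniform, each $u_l$ is distributed as $\gamma$, and all coordinates are independent.

Decompose $L^2(\omega)$ orthogonally as $\mathcal H_1\oplus\mathcal H_2\oplus\mathcal H_3$. Here $\mathcal H_1$ consists of the affine functions of $u$, and $\mathcal H_2$ consists of the mean-zero functions of $j$. Thus $\dim\mathcal H_2=M-1$ and $\dim\mathcal H_3=M\,\mathrm{card}(\Gamma)^M-2M>M$.

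Let $\mathfrak S$ be the linear space of self-adjoint operators that vanish on $\mathcal H_1$ and preserve $\mathcal H_2$ and $\mathcal H_3$. Let $\boldsymbol\Pi$ be the matrix whose rows all equal $\omega$. For small $\mathbf S\in\mathfrak S$, the matrix $\boldsymbol\Pi+\mathbf S$ is positive and stochastic. Let $\mathbf P^0:=\mathbf I\otimes(\boldsymbol\Pi+\mathbf S)$ apply it within each block.

We claim that $\mathbf S$ can be chosen with the following property. *If $\mathbf P^0$ is lumpable w.r.t. a partition with at most $M$ classes, then this partition is either the partition by $j$ or a partition into unions of blocks.*

For a given partition, let $\mathcal V$ be the space of functions that are constant on its classes. The $\mathbf S$ for which $\mathbf P^0$ preserves $\mathcal V$ form a possibly empty affine subspace of $\mathfrak S$. Choose a small $\mathbf S$ outside all those subspaces that are proper.

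If $\mathbf P^0$ now preserves $\mathcal V$, then so does $\mathbf I\otimes\mathbf S'$ for every $\mathbf S'\in\mathfrak S$. Symmetric matrices generate the full matrix algebra. Hence $\mathcal V$ is also preserved by the blockwise application of $\psi\langle\psi',\cdot\rangle$, for all $\psi,\psi'\in\mathcal H_i$ and $i\in\{2,3\}$. It follows that if some function in $\mathcal V$ has a nonzero $\mathcal H_i$-component in some block, then
$$\mathcal V\supseteq\zeta\otimes\mathcal H_i\quad\text{for some nonzero }\zeta\in\mathbb R^M.$$
There are three cases.

- If this happens for $i=3$, it contradicts $\dim\mathcal V\le M$.
- If it happens for $i=2$, then $\mathcal V$ is spanned by the constants and $\zeta\otimes\mathcal H_2$. The classes are then the level sets of $(k,j,u)\mapsto\zeta_k(e_j-\mathbf 1/M)$, where $e_j$ is the $j$th unit vector. Since $M\ge3$, the vectors $e_j-\mathbf 1/M$ are nonzero and pairwise non-proportional. There are only $M$ classes, so $\zeta$ is constant. This gives the partition by $j$.
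- Otherwise, each class indicator is affine in $u$ on each block. A nonconstant affine function on $\Gamma^M$ takes at least three values. Hence the classes are unions of blocks.

This proves the claim.

Let $\mathbf T$ be the positive transition matrix of the coordinate $j$ under $\mathbf P^0$, and put
$$\tau_j:=-\log T_{jj}>0,\qquad\eta:=\frac{(1-\delta)\,qC_1h}{\min_j\tau_j}.$$

*Step 3: The chain.* Add one state $z$. Let $g_1$ be the partition into blocks, with $z$ added to block 1. Put $\pi_k=\omega$ for $k\ge2$. Let $\pi_1$ equal $(1-M\eta)\omega$ on block 1 and $M\eta$ at $z$.

Define $a_x$, $b_x$, and $\mathbf Q$ as in variant (R) or (I), ignoring $j$ and assigning $u=(1,\dots,1)$ to $z$. Let $\mathbf P^{\mathrm r}$ be the resulting refreshing chain. Its invariant distribution has $\mu_z=\eta$. Adding $z$ multiplies the contributions of class 1 to $L_{g_1}$ and $\sigma$, and its covariances, by $1-M\eta$. Hence (9)–(11) remain valid for $\mathbf P^{\mathrm r}$ and $g_1$.

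We now make $z$ long-lived. For $x,x'$ in block 1, put
$$K_{xx'}=M\eta\,\omega(x'),\quad K_{xz}=-M\eta,\quad K_{zx'}=-(1-M\eta)\,\omega(x'),\quad K_{zz}=1-M\eta,$$
and let all other entries of $\mathbf K$ be zero. Extend $\mathbf I\otimes\mathbf S$ by a zero row and column at $z$, and define
$$\mathbf P:=\mathbf P^{\mathrm r}+\mathbf I\otimes\mathbf S+(1-\sqrt q)\,\mathbf K.$$
Both added matrices have zero row sums and are self-adjoint w.r.t. $\mu$. Thus $\mu$ remains invariant, and $\mathbf P$ is reversible in variant (R).

Within class $k$ of $g_1$, we have $P^{\mathrm r}_{xx'}=\pi_k(x')(1+O(q))$. For $x$ in block 1, this gives
$$P_{xz}=M\eta\big(\sqrt q+O(q)\big),\qquad P_{zx}=\pi_1(x)\big(\sqrt q+O(q)\big).$$
So $\mathbf P$ is positive for small $q$. Moreover, for all main states $x,x'$,
$$P_{xx'}=P^0_{xx'}+O(q),\qquad P_{xz}=O(q^{3/2}),\qquad P_{zz}=1-O(\sqrt q).\tag{12}$$

*Step 4: The optimal error and the entropy production.* Let $\mathcal W$ be the space of functions that are affine in $u$ on each class of $g_1$. It contains the constants and the range of $\mathbf P^{\mathrm r}$. It is preserved by the operators $\mathbf D_k$ of multiplication by the class indicators. It is annihilated by $\mathbf I\otimes\mathbf S$. It is also annihilated by $\mathbf K$, because the value of such a function at $z$ equals its $\omega$-mean over block 1.

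Therefore the word probabilities $\mu^T\mathbf D_{y_0}\mathbf P\mathbf D_{y_1}\cdots\mathbf P\mathbf D_{y_n}\mathbf 1$ are the same as for $\mathbf P^{\mathrm r}$. By (10) and (11),
$$E^\ast\le\tfrac12q^2C_2v^2+O(q^3)\ \text{ in variant (R)},\qquad E^\ast=0\ \text{ in variant (I)}.\tag{13}$$

Write $F_{xx'}=\mu_xP_{xx'}$, so that $\sigma=\frac12\sum(F_{xx'}-F_{x'x})\log(F_{xx'}/F_{x'x})$. The terms between different classes of $g_1$ are the same for $\mathbf P$ and $\mathbf P^{\mathrm r}$. Within a class, for either chain, $F_{xx'}-F_{x'x}=O(q)\mu_x\mu_{x'}$, while $F_{xx'}$ and $F_{x'x}$ are at least a constant times $\sqrt q\,\mu_x\mu_{x'}$. These terms contribute $O(q^{3/2})$. By (10),
$$\sigma=qC_1(h+h^-)+o(q)\ \text{ in variant (I)}.\tag{14}$$

*Step 5: The minimizers of $L_g$.* Let $g$ be any partition into $M$ classes, and write $b^g_x$ and $\mathbf Q^g$ for the associated quantities. Its restriction to the main states has $M$ or $M-1$ classes. Conditional mutual information is continuous, so $L_g$ has a positive limit unless $\mathbf P^0$ is lumpable w.r.t. this restriction. By Step 2, three types of partition remain.

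(a) *The restriction is the partition into blocks.* By (12), the stationary probability of entering or leaving $z$ in one step is $o(q)$. Whichever class contains $z$, we thus have, for $x=(k,j,u)$ and $l\ne k$,
$$b_x^g(l)/q\to c_{kl}u_l,\qquad Q^g_{kl}/q\to c_{kl}.$$
Keeping only these terms in (3) gives $\liminf L_g/q\ge C_1h$.

(b) *Two blocks $k,k'$ are merged, and $\{z\}$ is a class.* Since $M\ge3$, there is a third block $l$. The transition probability from the merged class to block $l$ is $q\bar c+o(q)$. Keep only the corresponding terms in (3). Convexity of $\Delta$ gives
$$\liminf \frac{L_g}q\ge\frac1M\,\mathbb E\big[\Delta(c_{kl}\gamma\|\bar c)+\Delta(c_{k'l}\gamma\|\bar c)\big]\ge c_\ast>C_1h.$$

(c) *The restriction is the partition by $j$, and $z$ lies in class $i$.* By (12), $\mathbf Q^g=\mathbf T+O(q)$, and $b_x^g(j')=T_{jj'}+O(q)$ for $x=(k,j,u)$. The main states therefore contribute $O(q^2)$ to (3). Since $b^g_z(i)\to1$,
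$$L_g=\eta\,\tau_i+o(q).$$

The best choice of $i$ in (c) gives $L_g=(1-\delta)qC_1h+o(q)$. For small $q$, every minimizer $g^\bullet$ is thus of type (c).

*Step 6: The error of a partition of type (c).* Let $p_n:=\Pr(Y_1=\dots=Y_n=i)$, and take $n=\lceil q^{-1/4}\rceil$. By (12), the chain stays at $z$ at all times $1,\dots,n+1$ with probability $\eta P_{zz}^n=\eta(1-o(1))$. By stationarity, it visits $z$ during these times with probability at most
$$\eta+n\eta(1-P_{zz})=\eta(1+o(1)).$$
The probability of spending $n$ consecutive times in main states with $j=i$ is at most $(T_{ii}+O(q))^{n-1}=o(\eta)$. Hence $p_n\sim p_{n+1}\sim\eta$.

In (2), keep only the contribution of the history $(i,\dots,i)$ and apply data processing. This gives
$$E_g\ge p_n\,d\Big(\frac{p_{n+1}}{p_n}\,\Big\|\,Q^g_{ii}\Big)=\eta\,\tau_i+o(q)\ge(1-\delta)\,qC_1h+o(q).\tag{15}$$

In variant (R), (15) and part 1 show that $E^\ast>0$, and (13) shows that $E^\ast\to0$. By (13), (15), and Step 1,
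$$\liminf_{q\to0}\frac{E_{g^\bullet}}{\sqrt{2(M-1)E^\ast}}\ge(1-\delta)\frac{C_1}{\sqrt{(M-1)C_2}}\cdot\frac hv\ge(1-\delta)^3.$$
In variant (I), (14) and (15) give $\liminf_{q\to0}E_{g^\bullet}/\sigma\ge(1-\delta)^2$. Choosing first $\delta$ and then $q$ small enough proves parts 2 and 3. ∎
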